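# Midpoints, Differences, and the Information Loss of Symmetric Pairwise Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric pairwise kernels can be built on the difference or on the midpoint of two examples. We bound the error of the best decision function that uses either one, for $N$ convex classes of equal probability, with constants independent of the dimension. For certain Gaussian data, no function of the difference beats guessing by more than $O(N^{-1/6})$. In contrast, for all log-concave data, some function of the midpoint beats guessing by an absolute constant. For Gaussian data, the midpoint is almost perfect whenever the difference is almost useless. We also show that adding functions of the two projections can leave a constant error as $N\to\infty$. For the symmetric direct sum kernel with the best standard kernel, the least sum of the two error rates is $2/3-O(1/N)$.

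**Keywords.** Pairwise Kernels, Information Loss, Convex Partitions, Log-Concave Measures

**Mathematics Subject Classification 2020:** 68T10, 62H30, 52A40, 60E15

# 1 Introduction

A pairwise classifier decides whether two examples $a,b$ have the same class. Many such classifiers see only the difference $a-b$ [Phillips, 1999, Moghaddam et al., 2000]. Brunner et al. [2011] trace their symmetric kernels on the direct sum back to two projections. One keeps the difference and the other keeps the midpoint $(a+b)/2$. They show that any even kernel may be applied after the first projection, and any kernel after the second. Using a checker board task, they argue that the midpoint loses the relevant information. They recommend adding kernels of both types, since the two projections together determine the pair.

We ask how much any choice of kernel can achieve in this framework. For convex classes of equal probability, the worst case reverses the ranking that the checker board suggests. The difference can be asymptotically useless, even for Gaussian data (Theorem 1). For log-concave data the midpoint never is (Theorem 7). For Gaussian data, the class means control the error of the midpoint from both sides (Theorem 9), and this error tends to zero whenever the difference approaches guessing (Theorem 11).

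The poor results reported for the symmetric direct sum kernel can be explained by its additive form alone (Theorem 2). Adding kernels of both types has a limit as well (Theorem 3).

The closest earlier work concerns parametric models. Chen et al. [2012] point out that passing to the difference may reduce separability. Yang et al. [2016] combine the sum and the difference in one score. Both model positive and negative pairs by Gaussian distributions. Boedihardjo and Xie [2026] separate two log-concave measures through their means and covariances. Here, the law of a positive pair is a mixture with arbitrarily many components and need not be log-concave. We know of no earlier bounds for the two projections that hold for all convex partitions into equally likely classes.

Section 2 fixes the setting, and Section 3 contains the lower bounds on the error. Section 4 treats log-concave data. Section 5 treats Gaussian data and connects the two projections.

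# 2 Pairwise Tasks and Their Errors

A *task* consists of a probability measure $\mu$ with a density on $\mathbb R^n$ and disjoint Borel sets $C_1,\dots,C_N$ with $N\ge2$ and $\mu(C_i)=1/N$. Let $\mu_i:=\mu(\cdot\mid C_i)$. The task is *convex* if all classes $C_i$ are convex, and *log-concave* if $\mu$ has a log-concave density. The checker board with uniformly distributed examples has both properties.

Let $\gamma_s$ be the centered Gaussian measure with covariance $sI$, and let $\gamma:=\gamma_1$. A task is *Gaussian* if $\mu=\gamma$. Other nondegenerate Gaussian measures reduce to this case by an affine map.

A positive pair $(X,Y)$ has the law $\mathbb P^+:=\frac1N\sum_i\mu_i\otimes\mu_i$. A negative pair has the law $\mathbb P^-$, the average of $\mu_i\otimes\mu_j$ over $i\ne j$. The *error* of a decision function $f$ is the sum of its false match rate and its false non match rate,
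$$\operatorname{err}(f):=\mathbb P^-(f>0)+\mathbb P^+(f\le0).$$
Guessing has error 1. With $\mathbb P^0:=\mu\otimes\mu=\frac1N\mathbb P^++\frac{N-1}N\mathbb P^-$ we have
$$1-\operatorname{err}(f)=\frac N{N-1}\left(\mathbb P^+(f>0)-\mathbb P^0(f>0)\right).\tag{1}$$

We keep the subscripts of Brunner et al. [2011]. Let $\varepsilon_{SD}$ be the infimum of the error over all measurable functions of $a+b$, and $\varepsilon_{ML}$ the infimum over all measurable functions of $a-b$. These numbers bound the error of every kernel applied after the respective projection of the input pair, for every training set and every bias. Put
$$Z:=\frac{X+Y}2,\qquad U:=\frac{X+Y}{\sqrt2},\qquad V:=\frac{X-Y}{\sqrt2}.$$
Let $d_{SD}$ be the total variation distance between the laws of $Z$ under $\mathbb P^+$ and $\mathbb P^0$. Define $d_{ML}$ in the same way from $V$. Then (1) gives
$$1-\varepsilon_{SD}=\frac N{N-1}\,d_{SD},\qquad1-\varepsilon_{ML}=\frac N{N-1}\,d_{ML}.\tag{2}$$
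In a Gaussian task, $U$ and $V$ are independent with law $\gamma$ under $\mathbb P^0$. All constants in $O(\cdot)$ are absolute.

We use the following known results.

* **(A)** Marginals of log-concave functions are log-concave [Prékopa, 1973].
* **(B)** If $W$ has a log-concave density with respect to $\gamma$, then $\operatorname{Var}f(W)\le\mathbb E|\nabla f(W)|^2$ for smooth $f$. In particular, $\operatorname{Cov}W\preceq I$ [Brascamp and Lieb, 1976].
* **(C)** If moreover $\mathbb E\nabla f(W)=0$, the bound in (B) improves by the factor $\frac12$ [Cordero-Erausquin et al., 2004]. Thus, $\mathbb EW=0$ implies $\operatorname{Var}|W|^2\le2\mathbb E|W|^2$.
* **(D)** If $W$ has an even log-concave density with respect to $\gamma$, then $\mathbb P(W\in K)\ge\gamma(K)$ for symmetric convex $K$. This is the Gaussian correlation inequality [Royen, 2014], applied to the level sets of the density.
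* **(E)** If $G,G'$ are jointly Gaussian standard variables with correlation $\pm1/\sqrt2$, then $\mathbb E\left[\mathbb P(G>t\mid G')^2\right]\le\mathbb P(G>t)^{4/3}$. This is a case of hypercontractivity [Nelson, 1973].
* **(F)** For independent copies $X,Y$ with a density and finite variance, the differential entropy of $(X+Y)/\sqrt2$ is at least that of $X$ [Stam, 1959].

# 3 Lower Bounds on the Error

## 3.1 Kernels on the Difference

Let $n=N-1$ and index the coordinates by $2,\dots,N$. Define $t_r\ge0$ by $\gamma(x_r>t_r)=1/r$. In the *decision list task*, the class of $x\sim\gamma$ is the largest $r$ with $x_r>t_r$, or 1 if there is no such $r$. Each class is a product of intervals and has probability $\frac1r\prod_{j>r}(1-\frac1j)=\frac1N$.

**Theorem 1.** *For the decision list task,*
$$\varepsilon_{ML}\ge1-O(N^{-1/6})\qquad\text{and}\qquad N^{-2}\le\varepsilon_{SD}\le O(N^{-1/2}\ln N).$$

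*Proof.* The usual Gaussian tail estimates give $e^{-t_r^2}=O(r^{-2}\ln r)$. We first work under $\mathbb P^0$. Let
$$\xi_r:=\mathbb P^0(X_r>t_r,\ Y_r>t_r\mid V),\qquad\zeta_r:=\mathbb P^0(X_r\le t_r,\ Y_r\le t_r\mid V).$$
Both depend on $V_r$ only. Their means are $r^{-2}$ and $(1-1/r)^2$. Since $\xi_r\le\mathbb P^0(U_r>\sqrt2t_r)\le e^{-t_r^2}$, we have $\mathbb E\xi_r^2=O(r^{-4}\ln r)$. A union bound and (E) give
$$\operatorname{Var}\zeta_r\le\mathbb E(1-\zeta_r)^2\le4r^{-4/3}.$$

Put $\psi_1:=1$ and $\psi_r:=\xi_r+\zeta_r\psi_{r-1}$. Then $\mathbb E\psi_r=1/r$, and $\psi_N$ is the conditional probability, given $V$, that the pair is positive. Since $\psi_{r-1}$ is independent of $V_r$,
$$\operatorname{Var}\psi_r=\operatorname{Var}\Big(\xi_r+\frac{\zeta_r}{r-1}\Big)+\mathbb E\zeta_r^2\cdot\operatorname{Var}\psi_{r-1}.$$
Hence, $w_r:=r^4\operatorname{Var}\psi_r$ satisfies
$$w_r\le O(r^{2/3})+(1+64r^{-4/3})\,w_{r-1}.$$
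The product of the factors $1+64r^{-4/3}$ converges, so $w_N=O(N^{5/3})$. Under $\mathbb P^+$, the vector $V$ has the density $N\psi_N$ with respect to $\gamma$. Therefore, $d_{ML}\le\sqrt{w_N}/(2N)=O(N^{-1/6})$.

Next, accept a pair if $Z_r>t_r$ for some $r>\sqrt N$. Only positive pairs from the classes $r\le\sqrt N$ can be rejected. Since $\mathbb P^-\le2\mathbb P^0$, the error is at most
$$N^{-1/2}+2\sum_{r>\sqrt N}e^{-t_r^2}=O(N^{-1/2}\ln N).$$

Finally, the event $X,Y\in C_1\cup C_2$ has probability at least $2/N^2$ under both $\mathbb P^+$ and $\mathbb P^-$. On this event, the pair is positive exactly if $|U_2|>|V_2|$, because $t_2=0$. The two conditional laws of $U$ thus differ only in $|U_2|$, which is the maximum or the minimum of two independent copies of a continuous variable. Their total variation distance is $\frac12$. This yields $\varepsilon_{SD}\ge N^{-2}$. □

The theorem covers $K_{ML}^{lin}$ and all kernels in Theorem 2 of Brunner et al. [2011]. It does not cover differences taken after a nonlinear feature map.

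## 3.2 The Symmetric Direct Sum Kernel

For a standard kernel $k$, the symmetric direct sum kernel is
$$K_{SD}((a,b),(c,d))=\tfrac12\left(k(a,c)+k(a,d)+k(b,c)+k(b,d)\right).$$
Its decision functions have the form $g(a)+g(b)$. Every $g$ occurs for some $k$, namely for $k(a,c)=g(a)g(c)$.

**Theorem 2.** *For every task, convex or not,*
$$\frac23-\frac1{3(N-1)}\le\inf_g\operatorname{err}\big(g(a)+g(b)\big)\le\frac23-\frac1{6(N-1)}.$$

*Proof.* Let $f(a,b)=g(a)+g(b)$. For all but countably many $\lambda>0$, the variable $g(X)-\lambda e^{X_1}$ has no atoms. Indeed, the events that two independent copies of it agree are almost surely disjoint for different $\lambda$. The corresponding errors tend to $\operatorname{err}(f)$ as $\lambda\downarrow0$. So we may assume that $T:=|g(X)|$ has no atoms.

Let $F$ and $F_i$ be the distribution functions of $T$ under $\mu$ and $\mu_i$. Put $R:=F(T)$, and $S:=F_i(T)$ for $X\in C_i$. The sign of $f$ is the sign of $g$ at the example with the larger value of $|g|$. Hence,
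$$\mathbb P^+(f>0)-\mathbb P^0(f>0)=2\,\mathbb E\left[(S-R)\mathbf 1_{g(X)>0}\right]\le2\int_0^1\mathbb P(R\le s<S)\,ds.$$
Within each class, the event $R\le s$ is decreasing in $T$. The event $S>s$ is increasing in $T$ and has probability $1-s$. Such events are negatively correlated, and $R$ is uniform on $[0,1]$. So the integrand is at most $s(1-s)$, and (1) gives the lower bound.

For the upper bound, let $u_i:=(i-1)/(N-1)$. Put $g:=-i$ on a fraction $u_i$ of $C_i$ and $g:=i+\frac12$ on the rest of $C_i$. The error is
$$\frac1N\sum_i\left(u_i^2+2u_i(1-u_i)\right)=\frac23-\frac1{6(N-1)}.\qquad\square$$

Thus, no standard kernel brings the equal error rate of $K_{SD}$ below $\frac13-O(1/N)$.

## 3.3 Adding Both Projections

The sum of a kernel on the midpoint and a kernel on the difference yields decision functions $g(a+b)+h(a-b)$. The *sector task* is the Gaussian task in $\mathbb R^2$ whose classes are $N$ equal sectors around the origin.

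**Theorem 3.** *There is an absolute constant $c>0$ such that, for the sector task with $N\ge4$, every function $f(a,b)=g(a+b)+h(a-b)$ has error at least $c-1/N$.*

*Proof.* Let $\Omega$ be the event that $|U|^2+|V|^2\le32$ and $|U|,|V|\ge\frac1{16}$. A positive pair satisfies $|U|\ge|V|\ge\big||X|-|Y|\big|/\sqrt2$. Its two radii are independent with densities at most $e^{-1/2}$. Together with Markov's inequality, this gives $\mathbb P^+(\Omega)\ge\frac34$.

For a positive pair,
$$|\det(U,V)|=|\det(X,Y)|\le\frac\pi N\left(|U|^2+|V|^2\right).$$
On $\Omega$, the component of $V$ orthogonal to $U$ therefore has length at most $512\pi/N$. Since $\mathbb P^+\le N\mathbb P^0$, every Borel set $B$ satisfies
$$\mathbb P^+(\Omega,\ U\in B)\le512\pi\,\gamma(B).\tag{3}$$
The same holds with $V$ in place of $U$.

Rescale $g,h$ so that $f=g(U)+h(V)$, and let $\eta:=1/(4096\pi)$. If $\mathbb P^0(f>0)>\eta^2$, the false match rate is at least $\eta^2-1/N$. Otherwise, choose $t$ with $\gamma(g>t)\le\eta\le\gamma(g\ge t)$. Since $g\ge t$ and $h>-t$ imply $f>0$, independence gives $\gamma(h>-t)\le\eta$. Moreover, $f>0$ implies $g>t$ or $h>-t$. By (3), we get $\mathbb P^+(f>0)\le\frac14+\frac18+\frac18$, so the error is at least $\frac12$. □

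For comparison, the decision function $\langle a,b\rangle/(|a||b|)-\cos(2\pi/N)$ has error $1/(N-1)$. It is available to the tensor kernel $K_{TL}$ on normalized examples.

# 4 The Midpoint for Log-Concave Data

The midpoint of a positive pair lies in the common class. We show that it avoids the boundary of this class more strongly than the midpoint of an independent pair does. Closeness to the boundary will be measured by a concave function adapted to the class. We begin with a standard estimate for increasing failure rates [see Barlow and Proschan, 1975].

**Lemma 4.** *Let $W$ have a log-concave density. Let $\varphi$ be concave and nonnegative on its support, with $\mathbb E\varphi(W)=a\in(0,\infty)$. Then,*
$$\mathbb P(\varphi<s)\le\frac{2s}a\quad(s>0),\qquad\mathbb P(\varphi<t)\le\frac{2t}s\,\mathbb P(\varphi<s)\quad(0<t\le s\le a/2).$$

*Proof.* We may assume $s\le a/2$. By (A), the function $H(u):=-\ln\mathbb P(\varphi\ge u)$ is convex with $H(0)=0$. So $H(u)/u$ is nondecreasing. If $H(s)>0$, then
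$$a\le s+\int_s^\infty e^{-uH(s)/s}\,du\le\frac a2+\frac s{H(s)}.$$
Thus, $H(s)\le2s/a\le1$. Both claims follow from $H(t)\le\frac tsH(s)$ and from $x/2\le1-e^{-x}\le x$ on $[0,1]$. □

The first bound is linear in $s$. At a midpoint, the exponent improves.

**Lemma 5.** *Let $X,Y$ be independent with the same log-concave density, and let $Z=(X+Y)/2$. Let $\tau$ be the minimum of finitely many affine functions that are nonnegative on the support of $X$. Then,*
$$\mathbb P\big(\tau(Z)<t\,\mathbb E\tau(Z)\big)\le256\,t^{6/5}\qquad\text{for all }t>0.$$

*Proof.* Let $\ell$ range over the affine functions, and put $T(x,y):=\min_\ell(\ell(x)+\ell(y))$. Then $T:=T(X,Y)=2\tau(Z)$. We may assume $\mathbb ET=1$ and $t\le1$. Lemma 4 gives $\mathbb P(T<u)\le2u$. The function $\eta(x):=\mathbb ET(x,Y)$ is concave and nonnegative on the support, and $\mathbb E\eta(X)=1$.

First, we prove
$$\mathbb P(T<u,\ \eta(X)<s)\le24(su)^{2/3}\qquad(s,u>0).\tag{4}$$
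Let $\bar\eta:=\mathbb E[\eta(X)\mid Z]=\mathbb E[\eta(Y)\mid Z]$ and $r>0$. If $\bar\eta<r$, then $\eta(X)+\eta(Y)<4r$ with conditional probability at least $\frac12$. By independence and Lemma 4,
$$\mathbb P(\bar\eta<r)\le2\,\mathbb P(\eta(X)<4r)^2\le128r^2.$$
Given $Z$, the vector $X$ has a log-concave density. So $\bar\eta\ge r$ implies $\mathbb P(\eta(X)<s\mid Z)\le2s/r$. Since $T$ is a function of $Z$, the left side of (4) is at most $128r^2+4su/r$. The choice $r=(su)^{1/3}/4$ proves (4).

Second, define the symmetric function
$$B(u,v):=\mathbb P(\text{some }\ell\text{ satisfies }\ell(X)<u\text{ and }\ell(Y)<v).$$
The event in this definition implies $T<u+v$. Also, $\mathbb P(T<t)\le B(t,t)$.

Let $0<t,u\le s$. Fix $x$ with $\eta(x)\ge3s$ such that $\ell(x)<u$ for some $\ell$. The concave function
$$\varphi(y):=\min\{\ell(y):\ell(x)<u\}$$
is nonnegative on the support and at least $T(x,y)-s$. Its mean is therefore at least $2s$. We apply the second bound of Lemma 4 to $\varphi$, and (4) to the points with $\eta(x)<3s$. This yields
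$$B(u,t)\le24\big(3s(u+t)\big)^{2/3}+\frac{2t}s\,B(u,s).\tag{5}$$
For $u=s$, the estimate $B(s,s)\le4s$ gives $B(s,t)\le80s^{4/3}+8t$. For $u=t$, the symmetry of $B$ then gives
$$B(t,t)\le80(st)^{2/3}+160\,ts^{1/3}+16\,t^2/s.$$
Take $s=t^{4/5}$. □

Next, we show that a log-concave measure which is merely restricted to a polyhedron admits a function $\tau$ without this improvement. The facets receive weights one at a time.

**Lemma 6.** *Let $\nu$ have a log-concave probability density, and let $C$ be a polyhedron with $0<\nu(C)\le\frac23$. There is a minimum $\tau$ of finitely many affine functions, nonnegative on $C$, such that*
$$1-e^{-s}\le\nu(\tau<s\mid C)\le\tfrac12(e^{2s}-1)\qquad\text{for all }s\ge0.$$

*Proof.* Among the inequalities defining $C$, choose a minimal family $\ell_1\ge0,\dots,\ell_p\ge0$ whose solution set has measure $\nu(C)$. Suppose that weights $w_1,\dots,w_{j-1}>0$ have been chosen. Put
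$$M_j(t,u):=\nu(\ell_i\ge tw_i\text{ for all }i<j,\ \ell_j<u),\qquad(t,u)\in\mathbb R^2.$$
This function is continuous, and it is log-concave by (A). Minimality gives $M_j(0,0)>0$. Hence, there are $a,b\in\mathbb R$ with
$$M_j(t,u)\le M_j(0,0)\,e^{-at+bu}\qquad\text{for all }t,u.$$
Since $M_j$ is nonincreasing in $t$, we have $a\ge0$. Since $\lim_{u\to\infty}M_j(0,u)\ge M_j(0,0)+\nu(C)$, we have $b>0$. Set $w_j:=(1+a)/b$. Then $M_j(t,tw_j)\le e^tM_j(0,0)$ for all real $t$.

Let $\tau_0:=\min_j\ell_j/w_j$. Splitting according to the first violated inequality gives
$$\nu(\tau_0<t)=\sum_jM_j(t,tw_j)\le e^t(1-\nu(C)).$$
Put $S(t):=\nu(\tau_0\ge t)/\nu(C)$ and $h:=(1-\nu(C))/\nu(C)\ge\frac12$. Then
$$S(t)\ge1-h(e^t-1)\qquad\text{for all real }t,$$
with equality at $t=0$. By (A), $\ln S$ is concave. The last inequality forces its derivative at 0 to be $-h$, so $S(t)\le e^{-ht}$. The function $\tau:=h\tau_0$ has the required properties, because $h(e^{s/h}-1)$ is nonincreasing in $h$. □

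**Theorem 7.** *There is an absolute constant $c>0$ such that every convex log-concave task, in any dimension and with any $N\ge2$, satisfies $\varepsilon_{SD}\le1-c$.*

*Proof.* By (2), it suffices to bound $d:=d_{SD}$ from below. We may assume $d\le\frac1{12}$. Separating every two classes by a hyperplane places the classes in polyhedra $\tilde C_i\supseteq C_i$ with disjoint interiors.

Let $\nu$ be the law of $Z$ under $\mathbb P^0$. Its density $q$ is log-concave by (A). Let $q_i$ be the density of $Z$ under $\mu_i\otimes\mu_i$, which vanishes outside $\tilde C_i$. Then $\sum_i\int_{\tilde C_i}|q_i/N-q|\le2d$. So some $i$ satisfies
$$\int_{\tilde C_i}|q_i-Nq|\le2d.$$
It follows that $|N\nu(\tilde C_i)-1|\le2d$. Thus, $0<\nu(\tilde C_i)\le\frac23$, and the total variation distance between $q_i$ and $\nu(\cdot\mid\tilde C_i)$ is at most $2d$.

Take $\tau$ from Lemma 6 for $\tilde C_i$, and let $Z$ have the density $q_i$. Then
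$$\mathbb P(\tau(Z)<\tfrac14)\le\tfrac12(e^{1/2}-1)+\tfrac16<\tfrac12,$$
so $\mathbb E\tau(Z)\ge\frac18$. Comparing Lemmas 5 and 6 on the set $\{\tau<s\}$ gives
$$2d\ge1-e^{-s}-256(8s)^{6/5}.$$
The right side is positive for a sufficiently small absolute $s>0$. □

# 5 The Midpoint for Gaussian Data

In this section all tasks are convex and Gaussian. Let $m_i$ be the mean of $\mu_i$, and put
$$\beta:=\frac1N\sum_{i=1}^Ne^{-|m_i|^2/4},\qquad\Lambda_i(y):=\ln\int e^{\langle y,x\rangle}\,d\mu_i(x).$$
The Hessian of $\Lambda_i$ is the covariance of a tilted measure. So (B) gives $0\preceq\nabla^2\Lambda_i\preceq I$. Jensen's inequality and $\mu_i\le N\gamma$ give $|m_i|^2\le\Lambda_i(m_i)\le\ln N+|m_i|^2/2$. Hence,
$$e^{-|m_i|^2/4}\ge N^{-1/2}\qquad\text{for all }i.\tag{6}$$

## 5.1 Class Means and the Error

We need a variant of the (B)-theorem of Cordero-Erausquin et al. [2004] in which a prescribed mean replaces symmetry. The proof follows their differentiation argument. Ammari [2026] gives another variant without symmetry, based on translations of the set.

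**Lemma 8.** *Let $w$ be an interior point of a convex set $C$, and let*
$$I_s(w):=\sup_y\Big(\langle y,w\rangle-\ln\int_Ce^{\langle y,x\rangle}\,d\gamma_s(x)\Big).$$
*Then, $G(t):=I_{e^t}(w)-e^{-t}|w|^2/2$ is convex in $t$.*

*Proof.* Substituting $x=w+z$ and shifting $y$ gives $G(t)=\sup_y\Psi(t,y)$, where
$$\Psi(t,y):=-\ln\int_{C-w}e^{\langle y,z\rangle}\,d\gamma_{e^t}(z).$$
The function $\Psi$ is smooth and has a negative definite Hessian in $y$. It tends to $-\infty$ as $|y|\to\infty$, because 0 is interior to $C-w$. So the maximizer is unique and depends smoothly on $t$.

Fix $t_0$ with maximizer $y_0$. Let $z$ be distributed according to the normalized integrand at $(t_0,y_0)$, and put $W:=e^{-t_0/2}z$. Optimality gives $\mathbb EW=0$. By (C),
$$\partial_t^2\Psi(t_0,y_0)=\tfrac12\mathbb E|W|^2-\tfrac14\operatorname{Var}|W|^2\ge0.$$
Since $G\ge\Psi(\cdot,y_0)$ with equality at $t_0$, we obtain $G''(t_0)\ge0$. □

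**Theorem 9.** *Every convex Gaussian task satisfies*
$$\tfrac12\beta^2-\tfrac1N\le\varepsilon_{SD}\le\beta^{1/9}.$$

*Proof.* Let $q$ be the density of $\gamma_{1/2}$, let $q_i$ be the density of $Z$ under $\mu_i\otimes\mu_i$, and let $q^+:=\frac1N\sum_iq_i$. By convexity, $q_i$ vanishes almost everywhere outside $C_i$. Hence,
$$B:=\int\sqrt{q^+q}=\sum_iB_i,\qquad B_i:=\int\sqrt{q_iq/N}.$$
The Cauchy–Schwarz inequality gives $\frac12B^2\le\int\min(q^+,q)\le B$. By (2), the middle term lies between $\varepsilon_{SD}$ and $\varepsilon_{SD}+1/N$. It remains to show $\beta\le B\le\beta^{1/9}$.

Let $D$ denote relative entropy. We have $D(\mu_i\|\gamma)=\ln N$, and $\mathbb E|U|^2=\mathbb E|X|^2+|m_i|^2$ under $\mu_i\otimes\mu_i$. Thus, (F) gives $D(q_i\|q)\le\ln N+|m_i|^2/2$. By Jensen's inequality,
$$B_i\ge N^{-1/2}e^{-D(q_i\|q)/2}\ge\tfrac1Ne^{-|m_i|^2/4}.$$
This proves $B\ge\beta$.

For the upper bound, let $\nu$ be the probability density proportional to $\sqrt{q_iq}$. Its mean $w$ is interior to $C_i$, and
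$$-\ln(NB_i^2)=D(\nu\|q)+D(\nu\|q_i).\tag{7}$$
We use Lemma 8 with $C=C_i$. For any probability measure $\sigma$ and any $y$, Jensen's inequality gives
$$D(\nu\|\sigma)\ge\langle y,w\rangle-\ln\int_{C_i}e^{\langle y,x\rangle}\,d\sigma(x).$$
Hence, $D(\nu\|q)\ge I_{1/2}(w)$ and $D(\nu\|q_i)\ge2\Lambda_i^*(w)$, where $\Lambda_i^*$ is the convex conjugate of $\Lambda_i$. We have $\Lambda_i^*(w)=I_1(w)-\ln N$ by definition. We also have $\Lambda_i^*(w)\ge\frac12|w-m_i|^2$, since $\nabla^2\Lambda_i\preceq I$. Using each of these once in (7), we get
$$-2\ln B_i\ge I_{1/2}(w)+I_1(w)+\tfrac12|w-m_i|^2.$$
With $\kappa:=\frac32-\sqrt2$, Lemma 8 and the choice $y=0$ give
$$I_{1/2}(w)+I_1(w)\ge2I_{1/\sqrt2}(w)+\kappa|w|^2\ge-2\ln\gamma_{1/\sqrt2}(C_i)+\kappa|w|^2.$$
Moreover, $\kappa|w|^2+\frac12|w-m_i|^2\ge\frac\kappa{1+2\kappa}|m_i|^2\ge\frac1{14}|m_i|^2$. Therefore,
$$B_i\le\gamma_{1/\sqrt2}(C_i)\,e^{-|m_i|^2/28}.$$
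The Cauchy–Schwarz inequality also gives $B_i\le(\gamma_{1/2}(C_i)/N)^{1/2}$. The geometric mean of the two bounds with weights $\frac79$ and $\frac29$ is
$$B_i\le\gamma_{1/\sqrt2}(C_i)^{7/9}\,\gamma_{1/2}(C_i)^{1/9}\,\Big(\tfrac1Ne^{-|m_i|^2/4}\Big)^{1/9}.$$
Since the classes are disjoint, Hölder's inequality yields $B\le\beta^{1/9}$. □

Thus, as $N\to\infty$, the midpoint becomes perfect exactly if the norm of the mean of a random class tends to infinity in probability.

## 5.2 Connecting the Two Projections

If the midpoint is not almost perfect, many classes have short means. We show that the difference detects this. Let $A_i:=I-\operatorname{Cov}(\mu_i)$, which is positive semidefinite by (B).

**Lemma 10.** *Let $J$ index at least two classes, all with $|m_i|\le R$, where $R>0$. Then, $\operatorname{tr}(A_iA_j)\ge\frac1{16}e^{-32R^2}$ for all $i,j\in J$.*

*Proof.* Let $i\ne j$. Choose a unit vector $\theta$ with $\langle\theta,x\rangle\le\langle\theta,x'\rangle$ for all $x\in C_i$ and $x'\in C_j$. Then $\langle\theta,x-m_i\rangle\le2R$ on $C_i$. Put
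$$\lambda:=8R,\qquad g(x):=e^{\lambda\langle\theta,x-m_i\rangle},\qquad H:=\int_0^1\nabla^2\Lambda_i(s\lambda\theta)\,ds.$$
Tilting $\mu_i$ by $g$ moves its mean by $\lambda H\theta$. Hence, $\langle\theta,H\theta\rangle\le2R/\lambda=\frac14$. Since $0\preceq H\preceq I$, also $|H\theta|\le\frac12$. Let $v:=\theta-H\theta$.

By (B), the bilinear form $\mathcal E(f,g):=\mathbb E\langle\nabla f,\nabla g\rangle-\operatorname{Cov}(f,g)$ under $\mu_i$ is positive semidefinite. For $f(x):=\langle u,x\rangle$ we have
$$\mathcal E(f,f)=\langle u,A_iu\rangle,\qquad\mathcal E(f,g)=\lambda\langle u,v\rangle\,\mathbb Eg,\qquad\mathcal E(g,g)\le\lambda^2e^{16R^2}(\mathbb Eg)^2.$$
The last estimate uses $g\le e^{16R^2}$ and $\mathbb Eg\ge1$. The Cauchy–Schwarz inequality for $\mathcal E$ now gives $A_i\succeq e^{-16R^2}vv^\top$.

The same argument for $C_j$ and $-\theta$ gives $A_j\succeq e^{-16R^2}v'v'^\top$, where $v'=\theta-H'\theta$ and $H'$ obeys the same bounds as $H$. Both $\langle v,v'\rangle$ and $\langle v,v\rangle$ are at least $1-\frac14-\frac14-\frac14=\frac14$. This proves the claim for $(i,j)$ and for $(i,i)$. □

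**Theorem 11.** *Every convex Gaussian task satisfies $1-\varepsilon_{ML}\ge2^{-8}(\beta/2)^{129}$. Consequently,*
$$\varepsilon_{SD}\le2\,(1-\varepsilon_{ML})^{\alpha}\qquad\text{with }\alpha=1/1161.\tag{8}$$

*Proof.* Let $R^2:=4\ln(2/\beta)$ and $J:=\{i:|m_i|\le R\}$. The definition of $\beta$ gives $|J|\ge N\beta/2$. If $N\beta\le2$, then $N^{-1/2}\ge\beta/2$, so $J$ contains all classes by (6). In either case, $|J|\ge2$.

Put $\delta:=\frac14(\beta/2)^{64}$. Let $M$ be the matrix of least Frobenius norm in the convex hull of $\{A_i:i\in J\}$. Lemma 10 gives $\|M\|_F\ge\delta$. By minimality, $Q:=M/\|M\|_F$ satisfies
$$\operatorname{tr}(A_iQ)\ge\|M\|_F\ge\delta\qquad\text{for all }i\in J.$$

Consider $S:=\operatorname{tr}Q-\langle V,QV\rangle$. Under $\mathbb P^0$, it has mean 0 and variance 2. Under $\mu_i\otimes\mu_i$, the vector $V$ has covariance $I-A_i$. Its density with respect to $\gamma$ is
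$$v\mapsto N^2\,\gamma\{u:(u+v)/\sqrt2\in C_i,\ (u-v)/\sqrt2\in C_i\},$$
which is even, and log-concave by (A). Hence, $S$ has mean $\operatorname{tr}(A_iQ)$ under $\mu_i\otimes\mu_i$. By (B), its variance is at most $4\mathbb E|QV|^2\le4$.

Let $L:=4/\delta$ and $\chi(s):=\max(-L,\min(s,L))$. Then $\chi$ is nondecreasing, and $|\chi(s)-s|\le s^2/(4L)$. Let $\Delta_i$ be the mean of $\chi(S)$ under $\mu_i\otimes\mu_i$ minus its mean under $\mathbb P^0$.

The sets $\{S\ge s\}$ are symmetric and convex in $V$. So (D) gives $\Delta_i\ge0$ for every class. For $i\in J$, shift $S$ downwards so that its mean under $\mu_i\otimes\mu_i$ is $\delta$. This does not increase $\chi(S)$, and the second moment is then at most 5. Thus,
$$\Delta_i\ge\delta-\frac{5+2}{4L}\ge\frac\delta2\qquad\text{for }i\in J.$$
Averaging over the classes gives
$$1-\varepsilon_{ML}\ge d_{ML}\ge\frac1{2L}\cdot\frac\beta2\cdot\frac\delta2=2^{-8}(\beta/2)^{129}.$$
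Together with Theorem 9, this proves (8). □

**Remark 12.** *A power law is the correct form of (8). By Theorem 1, no such inequality holds with $\alpha>12$, whatever the constant factor. Likewise, Theorems 1 and 11 and inequality (6) show that the infimum of $1-\varepsilon_{ML}$ over convex Gaussian tasks with $N$ classes is $N^{-\Theta(1)}$.*

# 6 Final Remarks

For convex, equally likely classes and log-concave data, the midpoint always retains a constant advantage over guessing, whereas the difference need not. For Gaussian data, a nearly useless difference forces a nearly perfect midpoint. The sector task shows that both projections, and all sums of functions of them, can nevertheless keep a constant error.

The results concern the best decision function for a given task. The lower bounds on the error therefore apply to every training method. The upper bounds do not say how many training pairs or training classes are needed. The constants in Theorems 3 and 7 are very small, and we have not optimized the exponents in Section 5. We leave open the best exponent in (8) and whether an inequality of this type holds for all convex log-concave tasks.
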